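# Stationary Feedback Equilibria of Constrained Linear-Quadratic Difference Games: Existence and a Folk Theorem under Rank and Slater Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract—** In this note, we prove the existence of pure stationary feedback generalized Nash equilibria in deterministic, undiscounted, infinite-horizon linear-quadratic difference games with coupled affine inequality constraints. Besides standard conditions on the dynamics and weights, and strict feasibility of the origin, we use two hypotheses: no single player spans the joint input range, and every feasible initial state satisfies a Slater condition. We assume neither solvability of coupled Riccati equations nor monotonicity or weak coupling. The equilibria stabilize the whole feasible set, and their trajectories from any nonzero initial state are dense among all feasible square-summable trajectories. Without constraints, we obtain a continuous piecewise linear equilibrium in closed form, even when no linear equilibrium exists. With constraints, our equilibria are discontinuous. They have a finite description when the feasible set is compact and the costs satisfy definiteness and independence conditions. Finally, examples show that continuity cannot be required and that neither of the two hypotheses can be dropped.

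**Index Terms—** Difference games; infinite horizon; coupled inequality constraints; feedback generalized Nash equilibrium; folk theorem

## I. Introduction

In a dynamic game, several decision makers steer a common state, each with an objective of their own. An open-loop equilibrium prescribes control sequences for one initial state. A feedback equilibrium prescribes control laws that are mutual best responses from every state, including states reached after a deviation [1], [2]. Existence under this stronger requirement is a basic question of the theory.

For unconstrained infinite-horizon linear-quadratic (LQ) difference games, the usual approach is to seek linear strategies through coupled algebraic Riccati equations [3]. The scalar case is well understood [4], [5]. In higher dimensions, the available results need further hypotheses, often the solvability of those equations; see the discussion in [6].

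Less is known when the players share constraints. Feedback equilibria have been studied on finite horizons, under structural restrictions in [7] and through numerical approximation in [8]. A predictive-control approximation for differential games is proposed in [9]. On the infinite horizon, Benenati and Grammatico [10] and Mohapatra [11] treat open-loop generalized Nash equilibria (OL-GNE). In particular, [11] obtains OL-GNE from linear complementarity systems, provided that these are solvable. It leaves open the existence and computation of feedback generalized Nash equilibria (FB-GNE) for the same class of games. This note takes up that problem.

*Contributions:* We work under the standing conditions of Assumption 1, which require only joint stabilizability. We also assume that no player alone spans the joint input range. This holds, for example, whenever the joint input matrix has full column rank. The contributions are threefold.

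First, every such unconstrained game has a continuous, piecewise linear, globally exponentially stabilizing feedback equilibrium, given by an explicit formula; see Theorem 1.

Second, under a Slater condition, every such constrained game has a stationary FB-GNE on its whole feasible set. Moreover, a folk theorem holds. Any continuous family of admissible trajectories over a compact set of nonzero initial states is approximated by a single FB-GNE at almost every one of these states. Thus OL-GNE and cooperative optima are limits of feedback equilibrium outcomes; see Theorem 2 and Corollary 1. Under additional compactness, definiteness and independence assumptions, the equilibrium is described by a finite table and a scaling rule; see Theorem 3.

Third, we show that the strategy classes and hypotheses are needed. Linear equilibria may fail to exist in the setting of Theorem 1, and continuous ones in the setting of Theorem 2. If either the range condition or the Slater condition is removed, there may be no FB-GNE at all; see Example 1 and Theorem 4.

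The proofs draw on ideas from repeated games. Escalating punishments go back to Rubinstein [12], the full-dimensionality condition to Fudenberg and Maskin [13], and equilibria in continuous reaction functions were constructed by Friedman and Samuelson [14]. The closest precedent for Theorem 2 is due to Barlo, Carmona and Sabourian [15], who encode the history of a repeated game in small perturbations of the last action profile. Folk theorems for stochastic games with history-dependent strategies appear in [16]. Nonlinear equilibria of particular LQ games appear in [17], with memory, and in [18], for a scalar differential game. In our setting, the players observe only the state of a possibly unstable and underactuated plant, and the punishments must respect the constraints and preserve exponential stability. We know of no earlier existence theorem of comparable generality for these games, even without constraints.

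Section II formulates the game. Section III proves existence and the folk theorem, and Section IV gives the finite description. Section V contains the examples, and Section VI concludes.

*Notation:* A prime denotes transposition, $\operatorname{Im}B$ is the range of $B$, and $\|\cdot\|$ is the Euclidean norm. The space of square-summable sequences is $\ell^2$. A set is *semilinear* if it is a finite Boolean combination of affine half-spaces. Affine images of semilinear sets are semilinear.

## II. Infinite-Horizon Difference Games with Coupled Constraints

There are $N\ge2$ players. Player $i$ chooses $u^i_k\in\mathbb R^{m_i}$, $m_i\geq1$, and $u_k\in\mathbb R^m$ stacks these controls. The state $x_k\in\mathbb R^n$, the constraints and the costs are given by

$$x_{k+1}=Ax_k+\sum_{j=1}^N B^ju_k^j=Ax_k+Bu_k,\tag{1a}$$

$$Mx_k+Du_k+r\ge0,\tag{1b}$$

$$J^i=\sum_{k=0}^\infty g^i(x_k,u_k),\qquad g^i(x,u)=x'Q^ix+\sum_{j=1}^N u^{j\prime}R^{ij}u^j.\tag{1c}$$

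As in [11], (1b) collects the constraints of all players, and each player must respect all of them. Zero rows of $D$ are allowed and represent pure state constraints.

A pair $(x,u)$ is *feasible* if it satisfies (1b). A trajectory $z=(x_k,u_k)_{k\ge0}$ of (1a) is *admissible* if all its pairs are feasible and $z\in\ell^2$. The *feasible set* $X$ is the set of initial states of admissible trajectories. It is convex, and it contains every state from which a feasible control leads into $X$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $r>0$. For all $i,j$, we have $Q^i\succeq0$, $R^{ij}\succeq0$ and $R^{ii}\succ0$, the pair $(A,Q^i)$ is detectable, and $B^i$ has full column rank.

**Assumption 2.** $\operatorname{Im}B^i\ne\operatorname{Im}B$ for every $i$.

**Assumption 3.** Every $x\in X$ starts a *strictly admissible* trajectory, that is, an admissible trajectory on which all inequalities (1b) are strict, except possibly the pure state constraints at $k=0$.

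**Remark 1.** Unlike [11], we do not require each $(A,B^i)$ to be stabilizable, but we do require nonnegative cross weights and the stated rank conditions. Assumption 2 holds in the platooning model of [10], [11], where $B$ has full column rank. Assumption 3 is automatic for constraints on the controls alone. In general, it can be enforced by an additional state constraint that retains any given compact subset of $\operatorname{int}X$; see Lemma 4.

**Definition 1.** A profile $\gamma=(\gamma^1,\dots,\gamma^N):X\to\mathbb R^m$ is *stabilizing* if $u_k=\gamma(x_k)$ generates an admissible trajectory from every $x_0\in X$, and there are $C>0$ and $\lambda\in(0,1)$ such that

$$\|x_k\|+\|u_k\|\le C\lambda^k\|x_0\|$$

for all $k$ and all $x_0$ near the origin. Write $V^i(x_0)$ for the resulting cost of player $i$. A stabilizing profile is an *FB-GNE* if $V^i(x_0)\le J^i(\tilde z)$ for every $i$, every $x_0\in X$, and every feasible trajectory $\tilde z$ in $X$ that starts at $x_0$ and satisfies $\tilde u^j_k=\gamma^j(\tilde x_k)$ for $j\ne i$ and $\tilde x_k\to0$.

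**Remark 2.** The deviating player may use any control sequence, so deviations with memory are covered. The requirement $\tilde x_k\to0$ is taken from [11]. If $Q^i\succ0$, it excludes only deviations of infinite cost. Under Assumption 1, $X$ contains a neighborhood of the origin, so a feasible trajectory that converges to zero never leaves $X$.

## III. Feedback Generalized Nash Equilibrium

### A. Preliminary Results

We begin with the one-step deviation principle.

**Lemma 1.** *A stabilizing profile $\gamma$ is an FB-GNE if and only if*

$$V^i(x)\le g^i(x,\tilde u)+V^i(Ax+B\tilde u)\tag{2}$$

*for all $i$, all $x\in X$, and all $\tilde u$ such that $(x,\tilde u)$ is feasible, $Ax+B\tilde u\in X$, and $\tilde u^j=\gamma^j(x)$ for $j\ne i$.*

*Proof.* For necessity, let player $i$ deviate once and then return to $\gamma^i$. For sufficiency, iterate (2) along a deviation to obtain $V^i(x_0)\le\sum_{k<T}g^i(\tilde x_k,\tilde u_k)+V^i(\tilde x_T)$. The last term tends to zero, because $V^i(x)=O(\|x\|^2)$ near the origin. ∎

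The first part of the next lemma uses the regular form of sliding mode control [19].

**Lemma 2.** *Let Assumptions 1 and 2 hold. There are a matrix $F$, a linear projection $\Pi$ onto $\operatorname{Im}B$, a polyhedral norm $|\cdot|$, a number $\rho\in(0,1)$ and a vector $w\in\mathbb R^m$ with the following properties, where $G=A+BF$, $b=Bw$, $\theta=(1+\rho)/2$ and $\bar x=(I-G)^{-1}b$.*

*(i) $\Pi G=0$, and $|Gx|\le\rho|x|$ for all $x$.*

*(ii) $|b|<\theta-\rho$. For every $i$, we have $b\notin\operatorname{Im}B^i$, $w^i\ne0$ and $g^i(\bar x,F\bar x+w)>0$.*

*Proof.* (i) If $\operatorname{Im}B=\mathbb R^n$, take $G=0$ and $\Pi=I$. Otherwise, use coordinates $(x_1,x_2)$ in which $\operatorname{Im}B=\{x_1=0\}$, and let $[A_1\ A_2]$ be the first block row of $A$. By the Hautus test, $(A_1,A_2)$ is stabilizable. Choose $K$ such that $A_1+A_2K$ is Schur stable. The second block row of $G$ can be assigned freely, so we may take

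$$G=\begin{bmatrix}I\\K\end{bmatrix}[A_1\ A_2],\qquad \Pi(x_1,x_2)=(0,x_2-Kx_1).$$

Then $\Pi G=0$, and the nonzero eigenvalues of $G$ are those of $A_1+A_2K$. In either case, choose $\rho<1$ above the spectral radius of $G$ and put $|x|=\max_{k\ge0}\rho^{-k}\|G^kx\|_\infty$. Only finitely many $k$ matter, so this norm is polyhedral.

(ii) As $w$ varies, $(\bar x,F\bar x+w)$ ranges over all steady states of (1a). Some steady state has $g^i>0$. Indeed, if $1$ is an eigenvalue of $A$, take an eigenvector with zero control and use detectability. Otherwise, every constant control has a steady state, and we use $R^{ii}\succ0$. Hence each of the $3N$ conditions indexed by the players fails only on a proper subspace of $\mathbb R^m$. Choose $w$ outside these subspaces and scale it down. ∎

These objects are fixed from now on. Suppose the prescribed control is $u=Fx+v$, and player $i$ adds $e$ to its own component. The successor $y$ then satisfies

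$$y=Gx+Bv+B^ie,\qquad \Pi y=Bv+B^ie.\tag{3}$$

Thus the next state records $Bv$, and player $i$ can alter this record only within $\operatorname{Im}B^i$.

### B. Existence without Constraints

Let $t(x)=b'\Pi x/(b'b)$. For $\sigma\in[\theta,1)$ and $L>0$, define

$$\gamma(x)=Fx+\psi(x)w,\qquad \psi(x)=\max\{|x|,\sigma t(x)\}+L\,|\Pi x-t(x)b|.\tag{4}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let (1b) be absent. For every $\sigma<1$ sufficiently close to $1$, and every $L$ sufficiently large depending on $\sigma$, the profile (4) is an FB-GNE on $\mathbb R^n$. It is continuous, piecewise linear with finitely many pieces, and globally exponentially stabilizing.*

*Proof.* Continuity and piecewise linearity follow from (4), since the norm is polyhedral.

**Step 1 (closed loop).** The successor $y=Gx+\psi(x)b$ has $\Pi y=\psi(x)b$ and $t(y)=\psi(x)$. Since $|x|\le\psi(x)$, it also has $|y|\le(\rho+|b|)\psi(x)\le\sigma\psi(x)$. Therefore $\psi(y)=\sigma\psi(x)$. Along the closed loop, $|x_k|\le\psi(x_k)=\sigma^k\psi(x_0)$, which proves global exponential stability.

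**Step 2 (costs).** Let $U^i(x,s)$ be the cost of player $i$ from $x$ under $u_k=Fx_k+\sigma^ksw$. By Step 1, $V^i(x)=U^i(x,\psi(x))$. The function $U^i$ is a quadratic form that does not depend on $L$, say

$$U^i(x,s)=U^i(x,0)+2s\,\phi^i(x)+\alpha^is^2.$$

The response to $(x,0)$ is $O(\rho^k|x|)$, and the response to $(0,1)$ is bounded uniformly in $k$ and $\sigma$. Hence $|\phi^i(x)|\le C_0|x|$, with $C_0$ independent of $\sigma$.

As $\sigma\uparrow1$, the response to $(0,1)$ converges at each time to the response to the constant input $v=w$. The stage costs of the latter tend to $g^i(\bar x,F\bar x+w)>0$. By Fatou's lemma, $\alpha^i\to\infty$.

Fix $\sigma$ with $\alpha^i\ge C_0+1$ for all $i$. On the convex cone $\{(x,s):|x|\le s\}$, we then have

$$\partial_sU^i(x,s)\ge s,\qquad |\partial_xU^i(x,s)\,h|\le Cs|h|\quad\text{for all }h.\tag{5}$$

Here $C$ is independent of $L$. Enlarge it so that it is also a Lipschitz constant of $\max\{|x|,\sigma t(x)\}$.

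**Step 3 (deviations).** Let player $i$ add $e$ to $\gamma^i(x)$. Put $h=B^ie$, $y=Gx+\psi(x)b$, $s=\psi(y)$ and $\tilde s=\psi(y+h)$. Since $b\notin\operatorname{Im}B^i$, the linear map $h\mapsto h-t(h)b$ is injective on $\operatorname{Im}B^i$. Thus $|h-t(h)b|\ge\beta_0|h|$ for some $\beta_0>0$, and

$$\tilde s-s\ge(\beta_0L-C)|h|.$$

Suppose $\beta_0L\ge2C$. The segment from $(y,s)$ to $(y+h,\tilde s)$ lies in the cone, and its last coordinate is at least $s=\sigma\psi(x)$. Integrating (5) along it gives

$$V^i(y+h)-V^i(y)\ge\sigma(\beta_0L-2C)\,\psi(x)|h|.$$

The stage cost changes by at least $2\gamma^i(x)'R^{ii}e\ge-C'\psi(x)|h|$. The constant $C'$ is independent of $L$, because $|x|\le\psi(x)$ and $B^i$ is injective. Hence (2) holds once $\sigma(\beta_0L-2C)\ge C'$. ∎

### C. Existence with Constraints

The profile (4) answers a deviation with a larger input, which constraints may forbid. Away from the origin, we therefore answer with a longer trajectory. By (3), the state can carry the information needed to do so. We first construct motions near the origin, and then motions that lead there.

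Let $\mathcal W$ be an open ball around $w$, so small that $|B\omega|<\theta-\rho$, $B\omega\notin\operatorname{Im}B^i$ and $\omega^i\ne0$ for all $i$ and all $\omega$ in its closure. A *pulse of amplitude $s>0$* is a control $u=Fx+v$ with $v\in s\mathcal W$, applied at a state with $|x|\le s$. There are positive constants $\beta,\eta,c,C_1$ and $C_2\geq1$, independent of $s$, such that the following hold for every $i$.

- **(P1)** The successor satisfies $|y|\le\theta s$. Consecutive pulses of amplitudes $s,\theta s,\theta^2s,\dots$ form a trajectory of $\ell^2$ norm at most $C_1s$ and cost $J^i\le C_1s^2$.
- **(P2)** If $\Pi y\in Bv+\operatorname{Im}B^i$, then $|y|\ge\beta s$.
- **(P3)** If $|x|\le\eta s$, then $g^i(x,u)\ge cs^2$.
- **(P4)** If player $i$ deviates and the successor has $|y|>C_2s$, then its stage cost is at least $C_1s^2$.

Indeed, (P1) follows from Lemma 2(i), and (P2) holds because $B\mathcal W$ has positive distance from $\operatorname{Im}B^i$. Properties (P3) and (P4) follow from $R^{ii}\succ0$, for small $\eta$ and large $C_2$, respectively.

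Since $r>0$, there is $a_0>0$ such that all pulses of amplitude at most $a_0$ are feasible. Hence $X_a:=\{|x|\le a\}\subset X$ for $0<a\le a_0$.

For such an $a$, a *route* on a bounded set $P\subset X$ is a finite list of nonempty bounded open sets $\mathcal V_0,\dots,\mathcal V_{T-1}\subset\mathbb R^m$ with the following property. For all $x_0\in P$ and all $v_k\in\mathcal V_k$, the controls $u_k=Fx_k+v_k$ are feasible and $x_T\in X_a$. A sequence of steps has *clearance* $\delta$ if every successor, whether prescribed or produced by a feasible unilateral deviation at that step, satisfies $|y|>\delta$.

**Lemma 3.** *Let Assumptions 1–3 hold, $0<a\le a_0$ and $\varepsilon>0$. Let $\mathcal K\subset X\setminus X_a$ be compact, and let $z:\mathcal K\to\ell^2$ be continuous, with $z(x)$ an admissible trajectory from $x$. Then there are $\delta_0>0$ and a countable partition of $X\setminus X_a$ into cells such that:*

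*(i) each cell is the intersection of $X$ with a bounded semilinear set and carries a route of clearance $\delta_0$;*

*(ii) from each $x\in\mathcal K$, every trajectory $(x_k,u_k)_{k<T}$ of its route, extended by zeros, is within $\varepsilon$ of $z(x)$ in $\ell^2$.*

*If $X$ is compact, the partition can be taken finite.*

*Proof.* **Step 1 (the last move).** Let $E\subset X$ be the closed polyhedron of states that have a feasible control with $|Ax+Bu|\le a/2$. For $x\in E$, let $\tau(x)$ be the largest half-width, not exceeding $1$, of an axis-parallel cube of feasible controls that all satisfy $|Ax+Bu|\le3a/4$.

Move a control from the definition of $E$ slightly toward the first control of a strictly admissible trajectory. This shows that $\tau(x)>0$. Moreover, $\tau(x)$ is the value of a linear program whose right-hand side is affine in $x$. It is therefore the minimum of finitely many affine functions on $E$. Each of them is positive on the polyhedron $E$ and attains its infimum there. Hence $\tau\ge\tau_0>0$ on $E$.

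Choose linear functionals $f^i$ with $|f^i(y)|\le|y|$ that vanish on $\operatorname{Im}B^i$ but not on $\operatorname{Im}B$. The set $\{u:|f^i(Ax+Bu)|\le\delta_0\}$ is a slab whose width is proportional to $\delta_0$ and independent of $x$. Fix $\delta_0<a/2$ so small that, by volume, $N$ such slabs cannot cover the interior of a cube of half-width $\tau_0$. Every $x\in E$ then has a feasible control, strict in all rows that involve the control, with

$$|Ax+Bu|<a,\qquad |f^i(Ax+Bu)|>\delta_0\quad\text{for all }i.$$

Player $i$ cannot change the value of $f^i$, so this move has clearance $\delta_0$.

**Step 2 (arbitrary states).** From $x\in X$, follow a strictly admissible trajectory until it first enters $E$, and then make the move of Step 1. Outside $E$, every feasible successor has norm above $a/2$. The pure state constraints at time zero hold throughout $X$, and all other requirements are open conditions on the initial state and on $v_k=u_k-Fx_k$. We thus obtain a route of clearance $\delta_0$ on the intersection of $X$ with an open box around $x$.

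**Step 3 (states in $\mathcal K$).** For $x\in\mathcal K$, a convex combination of $z(x)$ with a strictly admissible trajectory gives a strictly admissible trajectory within $\varepsilon/4$ of $z(x)$. Stop it at a time $T$ at which $|x_T|<a$ and the remaining $\ell^2$ norm is below $\varepsilon/4$. Perturb its finitely many $v_k$ slightly so that $Bv_k\notin\operatorname{Im}B^i$ for all $i$. A small box around $x$ and small neighborhoods of the $v_k$ then give a route that satisfies (ii). By (3), it has positive clearance.

Cover $\mathcal K$ by finitely many of these boxes, and decrease $\delta_0$ to their least clearance if necessary. List them first, followed by countably many boxes from Step 2 that cover $X$. Finitely many suffice if $X$ is compact. To obtain the cells, remove from each box its predecessors and intersect with $X\setminus X_a$. ∎

We can now prove the main result.

**Theorem 2.** *Let Assumptions 1–3 hold.*

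*(i) The game has an FB-GNE on $X$ of the form $\gamma(x)=Fx+v(x)$, where $v$ is Borel measurable and takes countably many values.*

*(ii) Let $\mathcal K\subset X\setminus\{0\}$ be compact, $x^\circ\in\mathcal K$ and $\varepsilon>0$. Let $z:\mathcal K\to\ell^2$ be continuous, with $z(x)$ an admissible trajectory from $x$. Then $\gamma$ can be chosen so that its trajectory from $x$ is within $\varepsilon$ of $z(x)$ in $\ell^2$, both for $x=x^\circ$ and for all $x\in\mathcal K$ outside a countable union of proper affine subspaces of $\mathbb R^n$.*

*Proof.* We prove both statements together. For (i) alone, take any singleton $\mathcal K\subset X\setminus\{0\}$.

**Step 1 (constants).** Choose $a\le a_0$ with $X_a\cap\mathcal K=\emptyset$ and $C_1a\le\varepsilon/2$. Apply Lemma 3 with accuracy $\varepsilon/2$. Put $s_j=\theta^ja$ and $S_j=\{s_{j+1}<|x|\le s_j\}$. Choose integers $H\ge1$ and then $j_0\ge H$ such that

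$$\theta^H\le\eta,\qquad c\beta^2\theta^{-2H}\ge C_1,\qquad \delta:=s_{j_0}<\min\{\delta_0,\beta s_H\}.\tag{6}$$

A *cycle* is a sequence of pulses of amplitudes $s_0,\dots,s_{H-1}$. It can start anywhere in $X_a$, has clearance $\delta$ by (P2), and ends with $|x|\le\eta a$. By (P3), $\ell+1$ consecutive cycles cost every player at least $\ell ca^2$.

**Step 2 (instructions).** An *instruction* $\nu$ consists of a bounded domain $Z_\nu\subset X$, a *tag* $v_\nu\in\mathbb R^m$, and a next instruction $\nu^+$. The control $Fx+v_\nu$ must be feasible on $Z_\nu$, and the *track* $Y_\nu=GZ_\nu+Bv_\nu$ must lie in $Z_{\nu^+}$. We use the following countable family, with $\omega,\tilde\omega\in\mathcal W$.

- **(a)** The *descent* $\mathsf d_j$, $j\ge0$, has domain $\{|x|\le s_j\}$, tag $s_j\omega$ and next instruction $\mathsf d_{j+1}$.
- **(b)** The *short penalty* $\mathsf p_j$, $j\ge0$, has the same domain and next instruction as $\mathsf d_j$, and tag $s_j\tilde\omega$.
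- **(c)** For each cell, a finite chain of instructions carries out its route.
- **(d)** For each cell and each $\ell\ge1$, a finite chain, called a *long penalty*, carries out the route followed by $\ell+1$ cycles. Here $\{\delta<|x|\le a\}$ counts as an additional cell with an empty route.

In each chain, the first domain is the cell, each later domain is the preceding track, and the last instruction is followed by $\mathsf d_0$. Different chains consist of different instructions. All chains have clearance $\delta$.

We select the tags so that, for all $i$, all $\nu\ne\mu$ and $x\in\{0,x^\circ\}$,

$$B(v_\nu-v_\mu)\notin\operatorname{Im}B^i,\qquad \Pi x-Bv_\nu\notin\operatorname{Im}B^i.\tag{7}$$

To do so, choose $\omega$, then $\tilde\omega$, and then the tags of the chains one at a time. Each choice is made in a nonempty open set. By Assumption 2, it has to avoid only countably many proper affine subspaces.

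Let $K_\nu$ be the supremum, over all players and all initial states in $Z_\nu$, of the cost of executing $\nu,\nu^+,\dots$. It is finite. By (P1), $K_\nu\le C_1s_j^2$ for $\nu\in\{\mathsf d_j,\mathsf p_j\}$.

**Step 3 (strategies).** The *alarm set* $\mathcal A_\nu$ consists of the $y\in X$ with

$$\Pi y-Bv_\nu\in\bigcup_{i=1}^N\big(\operatorname{Im}B^i\setminus\{0\}\big)$$

that also satisfy $|y|\le C_2s_j$ if $\nu\in\{\mathsf d_j,\mathsf p_j\}$, or $|y|>\delta$ if $\nu$ belongs to a chain.

On $Y_\nu$ we have $\Pi y=Bv_\nu$. By (7), the tracks are therefore pairwise disjoint and meet no alarm set. Also by (7), each state lies in at most $N$ alarm sets, and $0$ and $x^\circ$ lie in no track or alarm set.

Set $\gamma(0)=0$. For $x\ne0$, set $\gamma(x)=Fx+v_{\nu(x)}$, where $\nu(x)$ is determined as follows.

- **(R1)** If $x\in Y_\mu$, then $\nu(x)=\mu^+$.
- **(R2)** If $x$ lies in an alarm set and $x\in S_j$ with $j\ge j_0$, then $\nu(x)=\mathsf p_{j-H}$.
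- **(R3)** If $x$ lies in an alarm set and $|x|>\delta$, then $\nu(x)$ starts the long penalty of its cell with the least $\ell$ such that $\ell ca^2\ge K_\mu$ for all $\mu$ with $x\in\mathcal A_\mu$.
- **(R4)** Otherwise, $\nu(x)=\mathsf d_j$ if $x\in S_j$, and $\nu(x)$ starts the chain (c) of its cell if $|x|>a$.

The set $X$ is the union over $T$ of the polyhedra of states that can be steered feasibly into $X_a$ in $T$ steps. Hence all cells, tracks and alarm sets are countable unions of semilinear sets, and $\gamma$ is Borel measurable.

In every case $x\in Z_{\nu(x)}$. By (R1), the closed loop executes $\nu(x),\nu(x)^+,\dots$. Its trajectory is thus admissible, and

$$V^i(x)\le K_{\nu(x)}.\tag{8}$$

**Step 4 (stability).** Let $0<|x|\le\delta$. The tracks of the chains lie in $\{|y|>\delta\}$. So $\nu(x)$ is a descent or a short penalty, and its amplitude is at most a fixed multiple of $|x|$. This follows from (P2) under (R1), and from the definition of $S_j$ under (R2) and (R4). The later amplitudes decrease by the factor $\theta$, so $\gamma$ is stabilizing.

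**Step 5 (deviations).** We verify (2). It is trivial at $x=0$. Let $x\ne0$ and $\nu=\nu(x)$, and let a feasible deviation $e\ne0$ of player $i$ lead to $y\in X$. By (3), $\Pi y-Bv_\nu=B^ie\ne0$.

If $\nu$ belongs to a chain, its clearance gives $|y|>\delta$. Then $y\in\mathcal A_\nu$, and (R3) and (8) yield $V^i(y)\ge K_\nu\ge V^i(x)$.

Otherwise, $\nu$ is a descent or a short penalty of some amplitude $s$, and $V^i(x)\le C_1s^2$. If $|y|>C_2s$, then (P4) gives (2). If $|y|\le C_2s$, then $y\in\mathcal A_\nu$, and the case $|y|>\delta$ is again settled by (R3). In the remaining case, $y\in S_j$ with $j\ge j_0$, and $s_j\ge|y|\ge\beta s$ by (P2). Since $|y|\le\eta s_{j-H}$, it follows from (R2), (P3) and (6) that

$$V^i(y)\ge cs_{j-H}^2\ge c\,\theta^{-2H}\beta^2s^2\ge C_1s^2\ge V^i(x).$$

By Lemma 1, $\gamma$ is an FB-GNE.

**Step 6 (approximation).** All tracks and alarm sets lie in the countably many proper affine subspaces $\{y:\Pi y\in Bv_\nu+\operatorname{Im}B^i\}$, none of which contains $x^\circ$. From any $x\in\mathcal K$ outside them, (R4) starts the route. The route is within $\varepsilon/2$ of $z(x)$, and the subsequent descent has $\ell^2$ norm at most $C_1a\le\varepsilon/2$. ∎

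**Corollary 1.** *Let Assumptions 1–3 hold.*

*(i) For every $x_0\in X\setminus\{0\}$, the FB-GNE trajectories from $x_0$ are $\ell^2$-dense in the admissible trajectories from $x_0$. In particular, every OL-GNE trajectory from $x_0$ is a limit of FB-GNE trajectories, with convergence of all costs.*

*(ii) Let $J$ be a weighted sum of the $J^i$ with positive weights, let $\mathcal K\subset(\operatorname{int}X)\setminus\{0\}$ be compact, and let $\varepsilon>0$. There is an FB-GNE whose cost $J$ is within $\varepsilon$ of the infimum over all admissible trajectories, at almost every initial state in $\mathcal K$.*

*Proof.* The costs are uniformly continuous on bounded subsets of $\ell^2$. For (i), take $\mathcal K=\{x_0\}$ in Theorem 2. OL-GNE trajectories are square-summable by detectability; see the proof of [11, Lemma 4].

For (ii), the infimal cost is finite and convex on $X$, hence continuous on $\operatorname{int}X$. Triangulate finely a compact polyhedral neighborhood of $\mathcal K$ in $\operatorname{int}X$. Choose nearly optimal trajectories at the vertices and interpolate linearly. By convexity, this gives a continuous family of admissible $\varepsilon/2$-optimal trajectories, to which Theorem 2 applies. ∎

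**Remark 3.** The equilibria of Theorem 2 are discontinuous and rely on exact observation of the state. Corollary 1 shows that stationarity, feedback optimality and stability alone exclude no admissible outcome from a nonzero state, up to approximation. Selecting among FB-GNE therefore requires a further criterion.

The next lemma justifies the claims about Assumption 3 in Remark 1. Its second part is a standard construction of contractive polytopes; compare [20].

**Lemma 4.** *Let Assumptions 1 and 2 hold.*

*(i) If $M=0$, then Assumption 3 holds.*

*(ii) Every compact subset of $\operatorname{int}X$ lies in a polytope $\Omega\subset X$ such that the game with the additional constraint $x_k\in\Omega$ satisfies Assumptions 1–3 and has feasible set $\Omega$.*

*Proof.* Each $x\in\operatorname{int}X$ equals $\lambda\tilde x$ for some $\tilde x\in X$ and $\lambda\in(0,1)$. Scaling an admissible trajectory from $\tilde x$ by $\lambda$ leaves a slack of at least $(1-\lambda)r>0$.

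(i) An admissible trajectory reaches $\operatorname{int}X_{a_0}$ in finite time. If $M=0$, the same controls do so feasibly from all nearby initial states. Hence $X$ is open.

(ii) Take $a$ so small that $(x,Fx)$ is strictly feasible on $X_a$. Enclose the compact set in the convex hull of finitely many points of $\operatorname{int}X$. From each, follow a strictly feasible trajectory until it enters $\operatorname{int}X_a$. Multiply its $k$th state and control by $\lambda^{-k}$, with $\lambda\in(\rho,1)$ so close to $1$ that both properties persist.

Let $\Omega$ be the convex hull of $X_a$ and these rescaled states. Each vertex of $\Omega$ has a control that satisfies (1b) strictly and leads into $\lambda\Omega$. By convexity and scaling, each point of $\lambda^k\Omega$ has such a control, of size $O(\lambda^k)$, leading into $\lambda^{k+1}\Omega$. Since $0\in\operatorname{int}\Omega$, the claim follows. ∎

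## IV. Finite Description of the Equilibrium

The preceding construction uses infinitely many long penalties. In this section, we replace them by finitely many, all of nearly the same cost. A *loop* is a finitely supported trajectory of (1a) with $x_0=0$, regardless of the constraints.

**Assumption 4.** The set $X$ is compact, $Q^i\succ0$ for all $i$, and the cost vectors $(J^1,\dots,J^N)$ of loops span $\mathbb R^N$.

**Remark 4.** The spanning condition is an analogue of full dimensionality in [13]. It holds if $A$ is invertible and the matrices $R^i=\operatorname{diag}(R^{i1},\dots,R^{iN})$ are linearly independent, as they are when the cross weights vanish. To see this, suppose $\sum_i\alpha_iJ^i$ vanishes on the linear space of loops. For any $u,\tilde u$, there is a loop that ends with the pair $(-A^{-1}Bu,u)$, and another that begins with $(0,\tilde u)$ at the same time. Polarization gives $u'(\sum_i\alpha_iR^i)\tilde u=0$, so $\alpha=0$.

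**Theorem 3.** *Let Assumptions 1–4 hold. The FB-GNE in either part of Theorem 2 can be chosen so that $\gamma(\theta x)=\theta\gamma(x)$ near the origin and, for every $s>0$, the restriction of $v$ to $X\cap\{|x|>s\}$ takes finitely many values, each on a semilinear set.*

*Proof.* Construct the instructions (a)–(c) as before, with finitely many cells. Let $\bar K<\infty$ be the supremum of their bounds $K_\nu$, and put

$$q=\min_i\ \min_{|x|\ge\delta}x'Q^ix>0.$$

**Step 1 (nominal penalties).** Fix tags for the route of each cell. From $x\in X$ with $|x|>\delta$, follow that route, which is empty if $|x|\le a$, and then use the constant tag $aw$. The resulting pairs satisfy $\hat z_k(x)=\bar z+O(\rho^k)$ uniformly in $x$, where $\bar z=a(\bar x,F\bar x+w)$.

Switch to $\mathsf d_0$ at a time $T$ beyond the length of every route. With $g=(g^1,\dots,g^N)$, the total cost vector is $Tg(\bar z)+h_T(x)$, where $h_T(x)$ is bounded uniformly in $T$ and $x$.

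**Step 2 (equalizing the costs).** Take loops $\zeta^1,\dots,\zeta^N$ with linearly independent cost vectors $\kappa^1,\dots,\kappa^N$. Scale them so that adding $\lambda\zeta^l$, $|\lambda|\le1$, during the constant phase keeps all tags in $a\mathcal W$. The modified steps are then still pulses of amplitude $a$.

Let $T_1$ exceed all route lengths. For $\tau\in[0,1]^N$, add $\ell$ copies of each of the $2N$ loops $\pm\sqrt{\tau_l}\,\zeta^l$, on disjoint time intervals between $T_1$ and $T$. This leaves $x_T$ unchanged. In the costs, the cross terms with $\bar z$ cancel between opposite signs, and those with $\hat z_k(x)-\bar z$ are summable. The cost vector becomes

$$Tg(\bar z)+h_T(x)+2\ell\sum_l\tau_l\kappa^l+O(\rho^{T_1}),$$

uniformly in $x,\tau,\ell,T$.

Choose $\ell$ so large that $2\ell\sum_l\tau_l\kappa^l=\ell\sum_l\kappa^l-h_T(x)$ has a solution $\tau\in[0,1]^N$ for all $x$ and $T$. Next, choose $T_1$ so that each component of the error is below $q/4$ in absolute value. Finally, choose $T$ so large that the loops fit and

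$$W:=Tg(\bar z)+\ell\sum_l\kappa^l\quad\text{satisfies}\quad W^i\ge\bar K+q\ \text{ for all }i.$$

For this $T$, the costs are uniformly continuous in the initial state and the $T$ tags, which range over bounded sets. Cut each cell, including the additional one, by a fine finite grid. On each piece, use the tags computed for one of its points, perturbed within their open sets to satisfy (7). We obtain finitely many long penalties of clearance $\delta$. From every point of a piece, its penalty costs player $i$ within $q/2$ of $W^i$, descent included.

**Step 3 (equilibrium).** Use these chains in place of (d), and let (R3) start the penalty of the piece that contains the state. Only deviations to an alarm state with $|y|>\delta$ require a new argument. There, $V^i(y)\ge W^i-q/2$.

If $\nu(x)$ is of type (a)–(c), then $V^i(x)\le\bar K\le V^i(y)$. If it belongs to a long penalty, then $|x|>\delta$, and $V^i(x)\le W^i+q/2$ because stage costs are nonnegative. The deviator pays at least $q$ in the current stage, so (2) holds again.

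**Step 4 (finiteness).** The routes have bounded length, so $X$ is a polytope and all sets in (R1)–(R4) are semilinear. The tracks and alarm sets of $\mathsf d_j$ and $\mathsf p_j$ lie in $\{\beta s_j\le|y|\le C_2s_j\}$. Hence only finitely many of the sets involved meet $\{|x|>s\}$.

Near the origin, only descents and short penalties matter. Multiplication by $\theta$ maps their tracks, alarm sets and tags, as well as the shells $S_j$, from index $j$ onto index $j+1$. This gives the scaling rule. ∎

**Remark 5.** The equilibrium is thus stored as a finite piecewise affine table, extended to the origin by scaling. We make no claim about the size of this table.

## V. Illustration and Counterexamples

We first illustrate Theorem 1 on a game that has no linear equilibrium.

**Example 1.** Consider the unconstrained game with state $x=(y_1,y_2,p)$, dynamics $y_1^+=p+u^1$, $y_2^+=u^2$, $p^+=0$, and stage costs $g^i=y'\hat Q^iy+p^2+(u^i)^2$, where

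$$\hat Q^1=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad \hat Q^2=\begin{bmatrix}5&2\\2&1\end{bmatrix}.$$

Assumptions 1 and 2 hold. Suppose that $u=Ky+\kappa p$ is an equilibrium, and write $V^i(y,0)=y'P^iy$ with $P^i\succeq0$. The first-order conditions for (2) read $\Phi y^+=(p,0)'$, where row $i$ of $\Phi$ is row $i$ of $I+P^i$.

Taking $p=0$ gives $\Phi K=0$. If $K\ne0$, then $\Phi$ is singular. If $K=0$, then $P^i=\hat Q^i$ and all entries of $\Phi$ equal $2$, so it is again singular. Its second row is nonzero, so its first row is a multiple of the second. Hence $\Phi y^+=(1,0)'$ has no solution, and no linear equilibrium exists.

On the other hand, the following profile of the form (4) is an equilibrium:

$$u^1=\tfrac12\psi(x)-p,\qquad u^2=\tfrac12\psi(x),\qquad \psi(x)=\|x\|_\infty+2|y_1-y_2|.$$

Indeed, $\psi$ halves at every step, so $V^i(y,0)=y'\hat Q^iy+\frac{11}{3}\psi(y,0)^2$. Let $s=\psi(x)$. A deviation $e$ of player $i$ lowers $(u^i)^2+y^{+\prime}\hat Q^iy^+$ by at most $6s|e|$. It raises the next value of $\psi$ from $s/2$ to at least $s/2+2|e|$, which costs at least $\frac{22}{3}s|e|$.

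Next, we show that the restrictions in Theorem 2 are needed.

**Theorem 4.** *There are two-player games satisfying Assumption 1, with $Q^1,Q^2\succ0$, of each of the following kinds.*

*(I) Assumption 3 holds, and no FB-GNE exists.*

*(II) Assumptions 2 and 3 hold, and no FB-GNE is continuous.*

*(III) Assumption 2 holds, and no FB-GNE exists.*

*Proof.* **Step 1 (the games).** Game I has state $x=(y,p_0,p_1,p_2)$ and

$$y^+=u^1+u^2,\qquad p_0^+=p_1,\qquad p_1^+=p_2,\qquad p_2^+=0,$$

$$|y|\le3,\qquad |u^1|\le1,\qquad -1\le u^2\le1-|y|/4,$$

$$g^1=\|x\|^2+yp_0+(u^1)^2,\qquad g^2=\|x\|^2-yp_0+(u^2)^2.$$

Game II adds a state $\xi$ with $\xi^+=u^1$. Game III extends Game II by a second control $e$ of player 1, with cost $e^2$ to that player, a state $h$ with $h^+=e$, and the constraints

$$|e|\le1,\qquad |u^2|\le2(1-h)+p_1.$$

In each game, $\|x\|$ refers to the whole state. All three satisfy Assumption 1, and Games II and III satisfy Assumption 2. In Games I and II, $X=\{|y|\le3\}$, and the zero controls verify Assumption 3.

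Let $\Sigma\subset X$ be the compact set where $p_0=p_1=p_2=0$, $|y|\le2$, and any additional states lie in $[-1,1]$. It is invariant under feasible controls.

**Step 2 (no FB-GNE has both values bounded on $\Sigma$).** Suppose otherwise. Start with $p_2=\Lambda\geq1$ and all other coordinates zero. Under any feasible play, all states lie in $X$ and $x_3\in\Sigma$. At times $0$ and $1$, the players choose $u^1\in[-1,1]$ and $u^2\in[-1,1-|y|/4]$ independently, since the other constraints do not restrict these choices.

The following estimates hold as $\Lambda\to\infty$, uniformly over the reachable states. At time $2$,

$$V^1(x_2)=\Lambda^2+\Lambda y_2+O(1),\qquad V^2(x_2)=\Lambda^2-\Lambda y_2+O(1).$$

By (2), the equilibrium controls at any reachable $x_1$ are $u^1=-1+O(1/\Lambda)$ and $u^2=1-|y_1|/4+O(1/\Lambda)$. Therefore

$$V^1(x_1)=2\Lambda^2-\tfrac14\Lambda|y_1|+O(1),\qquad V^2(x_1)=2\Lambda^2+\tfrac14\Lambda|y_1|+O(1).$$

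At time $0$, whatever the opponent does, player 2 can obtain $y_1=0$ and player 1 can obtain $|y_1|\ge1$. So (2) forces both $|y_1|=O(1/\Lambda)$ and $|y_1|\ge1-O(1/\Lambda)$, a contradiction.

**Step 3 (bounds on the values).** Consider an FB-GNE and a state in $\Sigma$. Since $(u^2_k)^2\le2y_{k+1}^2+2(u^1_k)^2$, we have $V^2\le3V^1$ on $\Sigma$. It thus suffices to bound $V^1$.

In Game I, player 1 can cancel $u^2$ and reach the origin in one step, so $V^1\le5$ on $\Sigma$.

In Game III, player 1 can play $(u^1,e)=(0,1)$. This forces $u^2=0$ at the next step, where $(u^1,e)=(0,0)$ leads to the origin. Again $V^1$ is bounded on $\Sigma$.

In Game II, suppose that $\gamma$ is continuous. From each point of $\Sigma$, the closed loop enters in finite time an open ball on which the exponential estimate of Definition 1 holds. Nearby points do so in the same time and at bounded cost. By compactness, $V^1$ is bounded on $\Sigma$.

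Each case contradicts Step 2. ∎

## VI. Conclusion

Under standard conditions on the data, an input range condition and a Slater condition, we proved that constrained infinite-horizon LQ difference games have stabilizing stationary FB-GNE. Their outcomes from any nonzero state are dense among the admissible trajectories. This answers the existence question of [11] for that class, and the examples show that the answer is negative if either condition is omitted. We also obtained a closed-form continuous equilibrium without constraints, and a finite description under Assumption 4. It remains open which constrained games admit continuous equilibria, and which of these results persist under discounting or noisy state observations.
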